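# Local Minima of the Information Criterion for Generalized Estimating Equations with Divergent Model Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized information criterion of Wu, Gao and Carroll is defined by minimization over $2^p$ models. We ask whether it has local minima, under addition or deletion of one covariate, other than the true model. For well-conditioned linear marginal models, the answer is no as soon as the penalty makes the true model a local minimum. With $q$ irrelevant covariates and penalty $2\log q-\log\log q+\tau$, the probability that the true model is the only local minimum tends to $\exp(-\pi^{-1/2}e^{-\tau/2})$, even if the working correlation is misspecified. For nonlinear links the criterion can have spurious local minima, but its linearization obeys the same limit law. The main tool is a new bound: in all submodels simultaneously, the average absolute sandwich $z$-statistic is at most $\{1+o(1)\}(2\log p)^{1/2}$. The bound allows condition numbers of order $o(\log p/\log\log p)$ and fails at order $\log p$.

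**Key words and phrases:** generalized estimating equation, generalized information criterion, local minimum, post-selection inference, stepwise selection.

## 1. Introduction

Generalized estimating equations (GEE; Liang and Zeger, 1986) fit marginal regression models to clustered data without a likelihood. Wu, Gao and Carroll (2023) proposed a generalized information criterion (GIC) for choosing among $p$ covariates in this setting. It adds a quadratic form in the residuals to $\gamma_n$ times the trace of a sandwich matrix. They studied the consistency of its global minimizer when $p^5\log p/n\to0$, building on Chen and Chen (2008), Zhang and Shen (2010), Kim et al. (2012) and Gao and Carroll (2017). Because exhaustive search is infeasible, they evaluate the criterion along a lasso path, which need not contain the true model.

This leaves open how hard the criterion is to minimize. If the true model were its only local minimum, every stepwise search would find it from every starting point.

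Uniqueness of local optima has been studied in the linear model. Gamarnik and Zadik (2017) treat independent Gaussian covariates with known sparsity. For fixed designs, Yang et al. (2016) prove that a posterior distribution is unimodal on models of restricted size; see also Zhou et al. (2022). These results allow $p>n$. The fixed-design argument, however, requires *every* irrelevant covariate to be insignificant in every overfitting model. The penalty must then be comparable to the square of the post-selection constant of Berk et al. (2013) and Bachoc et al. (2018). When all models are allowed, that square can be of order $p$ even for a design with condition number 3. Analyses of particular forward-backward algorithms, such as Zhang (2011), use thresholds of order $\log p$ with constants that depend on the design.

We show that the critical penalty for uniqueness depends neither on the design nor on the working correlation, provided their eigenvalues are bounded away from zero and infinity. It agrees, down to the limit law, with the critical penalty for exhaustive search. In particular, the risk inflation penalty $2\log p$ of Foster and George (1994) suffices. We need only $p^2(\log n)^3/n\to0$ and coefficients of size $(\log p/n)^{1/2}$, and the true model need not be sparse.

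The argument requires only *one* irrelevant covariate in each overfitting model to be insignificant. We obtain this from a bound on averages of $z$-statistics that holds over all submodels. To our knowledge, both this bound and the uniqueness theorem are new even for least squares with independent Gaussian errors.

Section 2 states the main results. Section 3 shows how they fail under a nonlinear link or poor conditioning, and Section 4 concludes. The proofs of the lemmas and theorems are in the Appendix.

## 2. Local Minima of the Generalized Information Criterion

### 2.1 Generalized Estimating Equations

Let $Y_i\in\mathbb R^{m_i}$, $i=1,\dots,n$, be independent, with fixed $m_i\times p$ design matrices $X_i$ having rows $x_{ij}^\top$. Put $\mu_{ij}(\beta)=g^{-1}(x_{ij}^\top\beta)$ and suppose $\mathrm EY_i=\mu_i(\beta^*)$. The true model $T$ is the support of $\beta^*$, and $q=p-|T|$.

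Let $D_i=\partial\mu_i/\partial\beta^\top$, $A_i=\mathrm{diag}\{\nu(\mu_{ij})\}$ and $V_i=A_i^{1/2}R_iA_i^{1/2}$, where $\nu$ is the variance function and $R_i$ is a nonrandom working correlation matrix. Define
$$U_i(\beta)=D_i^\top V_i^{-1}\{Y_i-\mu_i(\beta)\},\qquad U=\sum_iU_i,\qquad \Omega(\beta)=\frac1n\sum_iD_i^\top V_i^{-1}D_i .$$
Write $\Omega=\Omega(\beta^*)$, $Z=n^{-1/2}U(\beta^*)$ and $W=\mathrm{Cov}(Z)$.

For a model $s\subseteq\{1,\dots,p\}$, let $\Omega_s^-$ be $(\Omega_{ss})^{-1}$ padded with zeros to size $p\times p$. We write $s+j$ and $s-j$ for addition and deletion of covariate $j$. The Euclidean and operator norms are $\|\cdot\|$, and $\mathrm{cond}(\cdot)$ is the ratio of the extreme eigenvalues.

**Assumption 1.** $p\to\infty$, $p^2(\log n)^3/n\to0$ and $q\ge p^{1/2}$.

**Assumption 2.** There is a constant $b$ that bounds $m_i$, $|x_{ijk}|$ and $|x_{ij}^\top\beta^*|$. The eigenvalues of $n^{-1}\sum_iX_i^\top X_i$, $R_i$ and $\mathrm{Cov}(Y_i)$ lie in $[1/b,b]$, and $\mathrm E\exp(|Y_{ij}-\mathrm EY_{ij}|/b)\le2$.

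**Assumption 3.** On $[-b-1,b+1]$, the function $g^{-1}$ is $C^3$ with positive derivative, and $\nu\circ g^{-1}$ is $C^2$ and positive.

Under these assumptions the eigenvalues of $\Omega$ and $W$ are bounded away from zero and infinity. We do not assume $W=\Omega$.

Let $\hat\beta$ be a root of $U$ in the full model with $\|\hat\beta-\beta^*\|=O_p\{(p/n)^{1/2}\}$. Such a root exists by Lemma 3 below. Put $\hat\Omega=\Omega(\hat\beta)$ and $\hat V_i=V_i(\hat\beta)$. Let $\hat W$ be either $n^{-1}\sum_iU_i(\hat\beta)U_i(\hat\beta)^\top$ or $W$ itself.

### 2.2 The Criterion and Its Increments

Wu, Gao and Carroll (2023) define
$$\mathrm{GIC}(s)=2Q(\hat\beta_s)+\gamma_nd_s^*,\qquad Q(\beta)=\frac12\sum_i\{Y_i-\mu_i(\beta)\}^\top\hat V_i^{-1}\{Y_i-\mu_i(\beta)\}.$$
Here $\hat\beta_s$ is the GEE estimate in model $s$, and $d_s^*$ is the trace of that model's variability matrix times its inverse sensitivity matrix. A model is a *local minimum* if no addition or deletion of one covariate strictly lowers the criterion.

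Following Lawless and Singhal (1978) and Wang and Leng (2007), replace $\mu_i(\beta)$ in $Q$ by its linear approximation at $\hat\beta$. Since $U(\hat\beta)=0$, this gives
$$Q_L(\beta)=Q(\hat\beta)+\frac n2(\beta-\hat\beta)^\top\hat\Omega(\beta-\hat\beta).$$
Its minimizer over model $s$ is $\tilde\beta_s=\hat\Omega_s^-\hat\Omega\hat\beta$. The linearized criterion is
$$\mathrm{GIC}_L(s)=2Q_L(\tilde\beta_s)+\gamma_n\,\mathrm{tr}(\hat W\hat\Omega_s^-).$$
For the identity link with a constant variance function and $\hat W=W$, we have $\mathrm{GIC}_L=\mathrm{GIC}$ exactly. Section 3.1 shows why some modification is needed for other links.

For $j\in s$, the sandwich Wald statistic is
$$w_{j\cdot s}=n^{1/2}\tilde\beta_{s,j}/\hat\sigma_{j\cdot s},\qquad \hat\sigma_{j\cdot s}^2=(\hat\Omega_s^-\hat W\hat\Omega_s^-)_{jj}.$$

**Lemma 1.** *For $j\in s$,*
$$\mathrm{GIC}_L(s-j)-\mathrm{GIC}_L(s)=\frac{\hat\sigma_{j\cdot s}^2}{(\hat\Omega_s^-)_{jj}}\,(w_{j\cdot s}^2-\gamma_n).$$

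This is the one-degree-of-freedom form of the correction of working test statistics in Rotnitzky and Jewell (1990). At a local minimum, therefore, every included covariate has $w_{j\cdot s}^2\ge\gamma_n$.

### 2.3 Sandwich Statistics under All Competing Models

In this subsection $\Omega$ and $W$ are arbitrary positive definite matrices, and $C$ denotes an absolute constant. The vector $Z$ has mean zero and covariance $W$, and for some $\rho\ge0$,
$$\Pr\big[a^\top Z>(a^\top Wa)^{1/2}\{(2x)^{1/2}+\rho x\}\big]\le e^{-x}\qquad(a\in\mathbb R^p,\ x>0).\tag{2.1}$$
A Gaussian vector satisfies (2.1) with $\rho=0$. For $j\in s$ define
$$z_{j\cdot s}=(\Omega_s^-Z)_j/\sigma_{j\cdot s},\qquad\sigma_{j\cdot s}^2=(\Omega_s^-W\Omega_s^-)_{jj}.$$
In a linear marginal model, $z_{j\cdot s}$ is the standardized error of $\hat\beta_{s,j}$ about its pseudo true value, whether or not $s$ contains $T$.

There are about $p^k$ models of size $k$. The next lemma shows that their actions on one fixed vector can be approximated by a set whose size does not depend on $p$.

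**Lemma 2.** *Let $K^{-1}I\preceq\Omega\preceq I$, $\|u\|=1$, $k\ge1$ and $0<\epsilon\le1/2$. There is a set $\mathcal N\subset\mathbb R^p$ with $\log|\mathcal N|\le Ck\log(K/\epsilon)$ such that, whenever $|s|\le k$, some $a\in\mathcal N$ is supported on $s$ and satisfies $\|a-\Omega_s^-u\|\le\epsilon$.*

**Theorem 1.** *Assume (2.1) and $p\ge16$. Let $\Lambda\ge\mathrm{cond}(\Omega)\,\mathrm{cond}(\Omega^{-1/2}W\Omega^{-1/2})$ and $\ell=\log(\Lambda\log p)$. With probability at least $1-C/\log p$, for all models $s$ and all nonempty $B\subseteq s$,*
$$\frac1{|B|}\sum_{j\in B}|z_{j\cdot s}|\le\{1+C\rho(p\ell)^{1/2}\}\left\{\Big(2\log\frac p{|B|}\Big)^{1/2}+C\Big(\Lambda\ell\,\frac{|s|}{|B|}\Big)^{1/2}\right\}.$$

The leading term is the size of the $|B|$ largest of $p$ independent normal variables when $|B|=o(p)$, so its constant is sharp. For $B=s$, a union bound over quadratic forms would give $(2\Lambda\log p)^{1/2}$. In Theorem 1, collinearity and misspecification enter only through an additive term.

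Averaging cannot be dispensed with. Following Berk et al. (2013), let $Z$ be Gaussian and let $W=\Omega$ be the identity except that $\Omega_{jp}=\Omega_{pj}=1/(2p^{1/2})$ for $j<p$. Then $\mathrm{cond}(\Omega)\le3$, but $z_{p\cdot s}$ is of order $p^{1/2}$ for $s=\{p\}\cup\{j<p:Z_j<0\}$. Such coefficients are rare within any one model, as we see by taking $B$ to be the set of exceedances.

**Corollary 1.** *If $\rho=0$, then with probability at least $1-C/\log p$, for all $s$ and all $t>0$,*
$$\#\{j\in s:|z_{j\cdot s}|>(2\log p)^{1/2}+t\}\le C\Lambda\ell\,|s|/t^2.$$

Consider a Gaussian linear marginal model with bounded $\Lambda$, and intervals of half-width $(c\log p)^{1/2}$ sandwich standard errors, where $c>2$. Their false coverage proportion (Benjamini and Yekutieli, 2005) is $O_p(\log\log p/\log p)$ after any selection rule.

### 2.4 Uniqueness of the Local Minimum

We return to the GEE. Put $\epsilon_n=p(\log n/n)^{1/2}$ and $\hat Z=n^{1/2}\hat\Omega(\hat\beta-\beta^*)$.

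**Lemma 3.** *Under Assumptions 1–3, (2.1) holds with $\rho=O\{(p/n)^{1/2}\}$. A root with $\|\hat\beta-\beta^*\|=O_p\{(p/n)^{1/2}\}$ exists with probability tending to one, and any such root satisfies*
$$p^{1/2}\|\hat\Omega-\Omega\|+\|\hat W-W\|+\|\hat Z-Z\|=O_p(\epsilon_n).$$

**Theorem 2.** *Suppose Assumptions 1–3 hold, and let $\gamma_n=2\log q-\log\log q+\tau_n>0$ with $\tau_n\to\tau\in[-\infty,\infty]$. There is a constant $C_0$, depending only on $b$, $g$ and $\nu$, such that if*
$$\min_{j\in T}|\beta_j^*|\ge C_0(\gamma_n/n)^{1/2},$$
*then each of the following events has probability tending to $\exp(-\pi^{-1/2}e^{-\tau/2})$:*

*(a) $T$ is a local minimum of $\mathrm{GIC}_L$;*

*(b) $T$ is a global minimum of $\mathrm{GIC}_L$;*

*(c) $T$ is the only local minimum of $\mathrm{GIC}_L$.*

*The same limit holds for the event that (c) occurs and the search that always makes the best single move reaches $T$ from every initial model in $O(n\log p)$ steps.*

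The three events are nested, so they coincide up to an event of vanishing probability. Stepwise search thus succeeds essentially whenever exhaustive search does.

The choice $\gamma_n=2\log p$ is consistent. The choice $c\log p$ with $c<2$ is inconsistent when $\log q\sim\log p$. Under our assumptions, this decides between the values $c=1$ and $c=2$ that Wu, Gao and Carroll (2023) recommend empirically. Their theoretical penalty contains a ratio $\omega$ of effective to nominal degrees of freedom. No such factor is needed, because the trace already rescales each increment, as Lemma 1 shows.

## 3. Examples of Spurious Local Minima

### 3.1 A Nonlinear Link

The GEE fit of an underfitting model uses its own variances, so it need not minimize $Q$. Adding a true covariate can therefore increase $Q$.

Take independent Poisson responses with the log link, $n=8n'$, $T=\{1,2\}$ and $\beta_1^*=\beta_2^*=\log(31/4)$. Place $n'$ observations at each of
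$$(x_1,x_2)=(1,0),\ (0,1),\ (1,-1),\ (-1,1),$$
with all other covariates zero. The remaining observations have $x_1=x_2=0$, and their other covariates are chosen so that Assumption 2 holds. Then GIC is a function of $s\cap T$ plus a function of $s\setminus T$.

The true means at the four points are $(31/4,31/4,1,1)$, and the empty model fits $(1,1,1,1)$. Model $\{1\}$ fits $(t,1,t,1/t)$. Its limiting score equation is $31/4-2t+1/t=0$, which gives $t=4$. By the law of large numbers,
$$\frac{2Q(\hat\beta_{\{1\}})-2Q(0)}{n'}\ \to\ \frac{(15/4)^2-(27/4)^2}{31/4}+9+\frac9{16}>5$$
in probability. The same holds for model $\{2\}$ by symmetry, and neither addition lowers the penalty.

With probability tending to one, the best model disjoint from $T$ is therefore a local minimum of GIC for every $\gamma_n\ge0$. Theorem 2 shows that linearization removes this obstruction.

### 3.2 A Growing Condition Number

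**Theorem 3.** *Consider a Gaussian linear marginal model with a constant variance function, $T=\emptyset$ and $p\to\infty$. Let $\gamma_n\ge c\log p$ for a constant $c>2$. Assumptions 1 and 2 are not imposed.*

*(a) If $\Lambda=o(\log p/\log\log p)$, then with probability tending to one, $T$ is the only local minimum of GIC.*

*(b) If $\gamma_n=o(p^{1/2})$, there are designs with $W=\Omega$ and $\mathrm{cond}(\Omega)=7\gamma_n$ for which, with probability tending to one, $T$ is the global minimum of GIC but is not its only local minimum.*

For $\gamma_n=c\log p$, stepwise and exhaustive search thus first disagree, in the worst case, at a condition number between the orders $\log p/\log\log p$ and $\log p$.

## 4. Conclusion

On well-conditioned designs, the smallest penalty that makes the linearized GIC consistent also removes all its spurious local minima. Consistent selection then requires one GEE fit followed by a stepwise search, and the working correlation does not affect the critical penalty.

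We have not closed the factor $\log\log p$ between the two parts of Theorem 3, and we have not optimized $C_0$. Theorem 2 relies on a fit of the full model, so it does not cover $p>n$.

## APPENDIX

**Proof of Lemma 1.** Put $y=n^{1/2}\hat\Omega\hat\beta$. Up to a term that does not depend on $s$,
$$\mathrm{GIC}_L(s)=-y^\top\hat\Omega_s^-y+\gamma_n\mathrm{tr}(\hat W\hat\Omega_s^-).$$
Let $a$ be the $j$th column of $\hat\Omega_s^-$. Block inversion gives $\hat\Omega_s^--\hat\Omega_{s-j}^-=aa^\top/a_j$. The increment is therefore $\{(a^\top y)^2-\gamma_na^\top\hat Wa\}/a_j$. Finally, $a^\top y=n^{1/2}\tilde\beta_{s,j}$ and $a^\top\hat Wa=\hat\sigma_{j\cdot s}^2$. □

**Proof of Lemma 2.** We approximate $a^*=\Omega_s^-u$ by an algorithm that asks few questions about $s$, and then count the possible answers. This way of counting is in the spirit of Kleitman and Winston (1982).

Let $P_s$ be the coordinate projection onto $s$. Then $a^*=P_s\{u+(I-\Omega)a^*\}$, $\|a^*\|\le K$ and $\|I-\Omega\|\le1-1/K$. Put $\lambda=\epsilon/(2Kk^{1/2})$ and $t_0=\lceil K\log(2K/\epsilon)\rceil$. Starting from $a_0=0$, define
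$$y_t=u+(I-\Omega)a_t,\qquad L_t=\{j:|y_{t,j}|>\lambda\},\qquad a_{t+1}=P_{s\cap L_t}y_t .$$
By induction $\|a_t\|\le K$ and $\|y_t\|\le K$, so $|L_t|\le K^2/\lambda^2=4K^4k/\epsilon^2$. Since $\|P_{s\setminus L_t}y_t\|\le\lambda k^{1/2}$,
$$\|a_{t+1}-a^*\|\le(1-1/K)\|a_t-a^*\|+\lambda k^{1/2}.$$
Hence $\|a_{t_0}-a^*\|\le Ke^{-t_0/K}+K\lambda k^{1/2}\le\epsilon$.

To carry out step $t$, it suffices to ask whether $j\in s$ for those $j\in L_t$ not asked about before, in increasing order. Each question is determined by the earlier answers. There are at most $q_0=\lceil4t_0K^4k/\epsilon^2\rceil$ questions, and at most $k$ answers are positive. Thus $a_{t_0}$ is determined by a binary string of length $q_0$ with at most $k$ ones. There are at most $(eq_0/k)^k\le(K/\epsilon)^{Ck}$ such strings. □

**Proof of Theorem 1.** Rescaling $\Omega$ or $Z$ does not change $z_{j\cdot s}$. We may therefore assume $\lambda_{\max}(\Omega)=1=\lambda_{\min}(\Omega^{-1/2}W\Omega^{-1/2})$. Then $\Lambda^{-1}I\preceq\Omega\preceq I$ and $\|W\|\le\Lambda$, and $\Sigma_s=\Omega_s^-W\Omega_s^-$ has eigenvalues in $[1,\Lambda]$ on $\mathbb R^s$. Note that $\ell\ge1$. Write $\kappa=1+C\rho(p\ell)^{1/2}$.

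*Step 1: sparse contrasts.* We show that, with the stated probability,
$$u^\top\Omega_s^-Z\le\kappa\,(u^\top\Sigma_su)^{1/2}\{2d\log(p/d)+Ck\ell\}^{1/2}\tag{A.1}$$
whenever $1\le d\le k=|s|$ and $u$ is supported on $d$ elements of $s$.

We may assume $\|u\|=1$. Put $\epsilon=1/(\Lambda\log p)$. For each set of $d$ coordinates, take an $\epsilon/(2\Lambda)$-net of its unit sphere with at most $(1+4\Lambda/\epsilon)^d$ points. Apply Lemma 2 with precision $\epsilon/2$ to each point. The union $\mathcal N_{k,d}$ of the resulting sets satisfies
$$\log|\mathcal N_{k,d}|\le d\log(p/d)+C_1k\ell .$$
For every $(s,u)$ as above, it contains a vector $a$ supported on $s$ with $\|a-\Omega_s^-u\|\le\epsilon$.

Apply (2.1) to each $a\in\mathcal N_{k,d}$ with $x=d\log(p/d)+(C_1+1)k\ell$, which is at most $Cp\ell$. Apply it also to the signed coordinate vectors with $2\log p$ in place of $x$. Outside an event of probability $\sum_kke^{-k\ell}+2/p\le C/\log p$, we have
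$$a^\top Z\le\kappa(2x\,a^\top Wa)^{1/2}\quad\text{for all such }a,\qquad\|Z\|_\infty\le2\kappa(\Lambda\log p)^{1/2}.$$
Let $\sigma=(u^\top\Sigma_su)^{1/2}\ge1$. Then $(a^\top Wa)^{1/2}\le\sigma(1+1/\log p)$, and
$$u^\top\Omega_s^-Z\le a^\top Z+\epsilon k^{1/2}\|Z\|_\infty\le\kappa\sigma\{(1+1/\log p)(2x)^{1/2}+2(k/\log p)^{1/2}\}.$$
Because $x/\log p\le Ck\ell$, the square of the term in braces is at most $2x+Ck\ell$. This proves (A.1).

*Step 2: subsampling.* Fix an outcome on which (A.1) holds, and fix $B\subseteq s$. Let $r=|B|$, and let $\bar z$ be the average to be bounded. Put
$$L=\{2\log(p/r)\}^{1/2},\qquad h=(\Lambda\ell k/r)^{1/2}\ge1,\qquad\vartheta=h/\max(h,L),\qquad d=\lceil\vartheta r/\Lambda\rceil .$$
Let $v$ be supported on $B$ with $v_j=\pm1/\sigma_{j\cdot s}$, the sign being that of $z_{j\cdot s}$. Let $u$ be the restriction of $v$ to a uniformly random $d$-subset of $B$.

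Averaging over the subset gives $\mathrm E(u^\top\Omega_s^-Z)=d\bar z$. If $d=1$, then $u^\top\Sigma_su=1$. If $d\ge2$, the bounds $v^\top\Sigma_sv\le\Lambda r$ and $d-1<\vartheta r/\Lambda$ give
$$\mathrm E(u^\top\Sigma_su)=d+\frac{d(d-1)}{r(r-1)}(v^\top\Sigma_sv-r)\le d(1+2\vartheta).$$
Also $\log(r/d)\le\log(\Lambda/\vartheta)\le\ell$ and $k\ell/d\le h^2/\vartheta$. Averaging (A.1) and using Jensen's inequality, we obtain
$$\bar z^2\le\kappa^2(1+2\vartheta)(L^2+Ch^2/\vartheta).$$
If $h\le L$, then $\vartheta=h/L$ and the right side is at most $\kappa^2(L+C'h)^2$. If $h>L$, it is at most $C'\kappa^2h^2$. □

In the next two proofs, $c$ and $C$ denote positive constants that depend only on $b$, $g$ and $\nu$.

**Proof of Lemma 3.** Let $\varepsilon_i=Y_i-\mathrm EY_i$. The $i$th summand of $a^\top Z$ is bounded by $Cn^{-1/2}\|X_ia\|\|\varepsilon_i\|$ and has variance at least $c\|X_ia\|^2/n$. Since $\|X_ia\|\le Cp^{1/2}\|a\|$, its $k$th absolute moment, $k\ge3$, is at most $k!/2$ times its variance times $\{C(p/n)^{1/2}\|a\|\}^{k-2}$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) gives (2.1).

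Put $S=n^{-1}\sum_i(1+\|\varepsilon_i\|)^2X_i^\top X_i$ and $W_0=n^{-1}\sum_iU_i(\beta^*)U_i(\beta^*)^\top$. Each differs from its mean by a matrix with expected squared Frobenius norm $O(p^2/n)$. Hence $\|S\|=O_p(1)$ and $\|W_0-W\|=O_p(\epsilon_n)$.

The derivative of $U/n$ at $\beta^*$ is $-\Omega+\sum_iG_i$. Here $G_i=n^{-1}X_i^\top\Gamma_iX_i$, where $\Gamma_i$ is linear in $\varepsilon_i$ and $\|\Gamma_i\|\le C\|\varepsilon_i\|$. For independent centered $p\times p$ matrices, Tropp (2016) proves
$$\mathrm E\Big\|\sum_iG_i\Big\|^2\le C\big\{v\log p+(\log p)^2\,\mathrm E\max_i\|G_i\|^2\big\},$$
where $v$ is the larger of $\|\sum_i\mathrm EG_iG_i^\top\|$ and $\|\sum_i\mathrm EG_i^\top G_i\|$. In our case $v\le Cp/n$ and $\mathrm E\max_i\|G_i\|^2\le C(p\log n/n)^2$. Thus $\|\sum_iG_i\|=O_p(\epsilon_np^{-1/2})$.

Write $\beta=\beta^*+n^{-1/2}\Delta$ and $\delta=n^{-1/2}\max_i\|X_i\Delta\|\le C(p/n)^{1/2}\|\Delta\|$. If $\delta\le1$, the second-order Taylor remainder of $U_i$ is $X_i^\top$ times a vector of norm at most $C(1+\|\varepsilon_i\|)\|X_i\Delta\|^2/n$. By the Cauchy–Schwarz inequality,
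$$\|n^{-1/2}U(\beta)-Z+\Omega\Delta\|\le\Big(\Big\|\sum_iG_i\Big\|+C\delta\|S\|\Big)\|\Delta\|.\tag{A.2}$$
Since $\|Z\|=O_p(p^{1/2})$, it follows that $\Delta^\top U(\beta)<0$ on the sphere $\|\Delta\|=C'p^{1/2}$, with probability arbitrarily close to one for large $C'$ and $n$. As in Wang (2011), Brouwer's theorem gives a root inside the sphere.

At a root with $\|\Delta\|=O_p(p^{1/2})$, (2.1) and (A.2) give
$$\delta\le n^{-1/2}\max_i\|X_i\Omega^{-1}Z\|+C(p/n)^{1/2}\|\Omega\Delta-Z\|=O_p(\epsilon_np^{-1/2})+o_p(1)\,\delta .$$
Hence $\delta=O_p(\epsilon_np^{-1/2})$, and (A.2) gives $\|\Omega\Delta-Z\|=O_p(\epsilon_n)$. The bounds for $\hat\Omega$ and $\hat Z=\hat\Omega\Delta$ follow from $\|\hat\Omega-\Omega\|\le C\delta$. Finally,
$$n^{-1}\sum_i[a^\top\{U_i(\hat\beta)-U_i(\beta^*)\}]^2\le C\delta^2a^\top Sa,$$
so the empirical version of $\hat W$ is within $O_p(\delta)$ of $W_0$. □

**Proof of Theorem 2.** Write $\gamma=\gamma_n$ and $O=T^c$.

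*Step 1: elimination of the true covariates.* Define $\tilde\Omega=\Omega_{OO}-\Omega_{OT}\Omega_{TT}^{-1}\Omega_{TO}$ and
$$\xi_T=\Omega_{TT}^{-1}Z_T,\qquad\xi_O=Z_O-\Omega_{OT}\xi_T,\qquad N=\begin{pmatrix}-\Omega_{TT}^{-1}&-\Omega_{TT}^{-1}\Omega_{TO}\\-\Omega_{OT}\Omega_{TT}^{-1}&\tilde\Omega\end{pmatrix}.$$
Then $\|N\|\le C$, the eigenvalues of $\tilde\Omega$ and $\mathrm{Cov}(\xi)$ lie in $[c,C]$, and $\xi$ satisfies (2.1) with its own covariance. For $F\subseteq O$,
$$(\Omega_{T\cup F}^-Z)_F=\tilde\Omega_{FF}^{-1}\xi_F .$$
Thus the $z_{j\cdot T\cup F}$, $j\in F$, are the statistics of Theorem 1 for $(\tilde\Omega,\xi_O)$ in dimension $q$, and we may take $\Lambda$ to be a constant.

*Step 2: the limit law.* Let $\zeta=\max_{j\in O}|z_{j\cdot T+j}|$, the largest standardized coordinate of $\xi_O$ in absolute value. We use two published results.

First, consider $q$ coordinates $n^{-1/2}\sum_i\psi_{ij}$ of unit variance, where the vectors $\psi_i$ are independent and centered. Suppose $n^{-1}\sum_i\mathrm E|\psi_{ij}|^{2+k}\le B_n^k$ for $k=1,2$, and $\mathrm E\exp(|\psi_{ij}|/B_n)\le2$. Then Gaussian approximation over rectangles has error $O[\{B_n^2\log^7(qn)/n\}^{1/6}]$ (Chernozhukov et al., 2017, Proposition 2.1). The bounds at the start of the proof of Lemma 3 allow $B_n=Cp^{1/2}$, so this error tends to zero.

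Second, consider $q$ jointly normal standard variables whose correlations are bounded away from $\pm1$ and have bounded row sums of squares. Their largest square, minus $2\log q-\log\log q$, has limiting distribution function $\exp(-\pi^{-1/2}e^{-\tau/2})$ (Cai et al., 2014, Lemma 6). Our eigenvalue bounds imply these conditions. Hence $\zeta^2-2\log q+\log\log q$ has this limit law.

For $t\supseteq T$ we have $n^{1/2}(\tilde\beta_t-\beta^*)=\hat\Omega_t^-\hat Z$. Lemma 3 and $\epsilon_n\log q\to0$ then give $\max_{j\in O}w_{j\cdot T+j}^2=\zeta^2+o_p(1)$. By Lemma 1, the upper limit of the probability of (a) is at most the stated value.

Since (c) implies (b) and (b) implies (a), it remains to bound the probability of (c) from below when $\tau>-\infty$. In that case $\gamma\ge\{2-o(1)\}\log q$, and $\log p\le2\gamma$ for large $n$.

*Step 3: a good event.* Choose deterministic sequences $\eta'$ and $\eta$ with
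$$\epsilon_n=o(\eta'),\qquad\eta'=o(\eta),\qquad(\log q)^{-2}\le\eta=o(1/\log q).$$
Let $\alpha\le1/(40\Lambda)$ be a small positive constant, to be fixed in Step 6. The constants $c$ and $C$ do not depend on $\alpha$ or $C_0$.

Join two covariates $i\ne j$ when $|N_{ij}|>q^{-2\alpha}$. Such thresholded graphs are used by Ji and Jin (2012). Degrees are at most $\|N\|^2q^{4\alpha}\le q^{5\alpha}$ for large $n$. By traversing a spanning tree, each vertex lies in at most $q^{10\alpha(k-1)}$ connected sets of size $k$. Consider the following events.

- (E1) $\zeta<(1-3\eta)\gamma^{1/2}$.
- (E2) $\|\xi_H\|^2\le C\gamma(1+\alpha|H|)$ for every connected set $H$.
- (E3) $\min_{j\in F}|z_{j\cdot T\cup F}|<(1-3\eta)\gamma^{1/2}$ for every connected $F\subseteq O$ with $|F|\ge2$.
- (E4) $|F|^{-1}\sum_{j\in F}|z_{j\cdot T\cup F}|\le(1-\alpha/3)\gamma^{1/2}$ for every $F\subseteq O$ with $|F|\ge q^\alpha/2$.
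- (E5) $(p^{1/2}+\|Z\|)\|\hat\Omega-\Omega\|+\|\hat W-W\|+\|\hat Z-Z\|\le\eta'$, and $\|\hat\beta\|\le C$.

By Step 2, the probability of (E1) tends to the stated limit. Theorem 1 shows that (E4) has probability tending to one. Lemma 3 does the same for (E5), since Assumption 2 bounds $\|\beta^*\|$.

For (E2) and (E3), note that $\rho x=o(x^{1/2})$ uniformly for $x\le Cp\log p$. For (E2), take a $1/2$-net with at most $5^k$ points on the unit sphere of each connected $k$-set. Apply (2.1) with $x=2\log p+11\alpha k\log q$. The failure probability is at most $p^{-1}\sum_k(5q^{-\alpha})^k\to0$.

For (E3), let $|F|=k\ge2$, $v=\tilde\Omega_{FF}^{-1}\xi_F$ and $\Sigma=\mathrm{Cov}(v)$. If $F$ violates (E3), then one of the $2^k$ vectors $u$ with $u_j=\pm\Sigma_{jj}^{1/2}$ satisfies $u^\top v\ge(1-3\eta)\gamma^{1/2}\mathrm{tr}\,\Sigma$. Since $u^\top\Sigma u\le\|\Sigma\|\,\mathrm{tr}\,\Sigma$ and $\mathrm{cond}(\Sigma)\le\Lambda$,
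$$\frac{u^\top v}{(u^\top\Sigma u)^{1/2}}\ge(1-3\eta)\Big\{\gamma\Big(1+\frac{k-1}\Lambda\Big)\Big\}^{1/2}.$$
For large $n$, uniformly in $k\ge2$, this exceeds $(2x)^{1/2}+\rho x$ at $x=\{1+(k-1)/(2\Lambda)\}\log q$. The failure probability is therefore at most
$$\sum_{k\ge2}2^kq^{\{10\alpha-1/(2\Lambda)\}(k-1)}\to0 .$$

From now on, (E1)–(E5) hold and $n$ is large.

*Step 4: equations for a stalled model.* Given $s$, put $M=T\setminus s$, $F=s\setminus T$, $H=M\cup F$ and $t=s\cup T$. Call $s$ *stalled* if
$$|w_{j\cdot s}|\ge(1-\eta)\gamma^{1/2}\quad(j\in F),\qquad|w_{j\cdot s+j}|\le2\gamma^{1/2}\quad(j\in M).$$
By Lemma 1, every local minimum is stalled. Suppose that some $s\ne T$ is stalled.

The vector $e=n^{1/2}\hat\Omega(\hat\beta-\tilde\beta_s)$ vanishes on $s$, and $n^{1/2}(\tilde\beta_{s'}-\tilde\beta_s)=\hat\Omega_{s'}^-e$ for every $s'\supseteq s$. Taking $s'=s+j$ shows that $r=P_Me$ satisfies $\|r\|_\infty\le C\gamma^{1/2}$. Taking $s'=t$ gives
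$$n^{1/2}(\tilde\beta_s-\beta^*)=\hat\Omega_t^-(\hat Z-r).$$
By (E5), this vector is within $C\eta'\gamma^{1/2}$ of $h=\Omega_t^-(Z-r)$, and $|\hat\sigma_{j\cdot s}-\sigma_{j\cdot s}|\le C\eta'$. Since $\tilde\beta_s$ vanishes on $M$ and $\beta^*$ vanishes on $F$,
$$|h_j|\ge(C_0-1)\gamma^{1/2}\quad(j\in M),\qquad|h_j|\ge(1-2\eta)\gamma^{1/2}\sigma_{j\cdot s}\quad(j\in F).\tag{A.3}$$
Let $y$ equal $r$ on $M$, $h$ on $F$, and zero elsewhere. Eliminating $h_T$ from $\Omega_{tt}h_t=(Z-r)_t$ gives
$$(Ny)_F=\xi_F,\qquad h_M=\xi_M+(Ny)_M.\tag{A.4}$$
Applied to singletons, (E2) gives $\|\xi\|_\infty^2\le C\gamma$. Since $N_{FF}=\tilde\Omega_{FF}\succeq cI$, it follows that
$$\|y\|^2+\|h_M\|^2\le C\gamma|H|.\tag{A.5}$$

*Step 5: the case $|H|>q^\alpha$.* For large $C_0$, (A.3) and (A.5) give $|F|\ge|H|/2$ and $|M|\le C|F|/C_0^2$. We have $\|h-\Omega_t^-Z\|^2\le C\gamma|M|$. The matrix $\Omega_t^--\Omega_s^-$ has bounded norm and rank at most $|M|$, so
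$$\sum_{j\in F}(\sigma_{j\cdot t}-\sigma_{j\cdot s})^2\le\|W^{1/2}(\Omega_t^--\Omega_s^-)\|_{\rm Frob}^2\le C|M|.$$
Now (A.3) and the Cauchy–Schwarz inequality give
$$|F|^{-1}\sum_{j\in F}|z_{j\cdot t}|\ge(1-2\eta-C/C_0)\gamma^{1/2}.$$
This contradicts (E4) when $C/C_0<\alpha/4$.

*Step 6: the case $0<|H|\le q^\alpha$.* Let $H'=M'\cup F'$ be a connected component of $H$, with $M'\subseteq M$ and $F'\subseteq F$. Then $\|N_{H',H\setminus H'}\|\le|H|q^{-2\alpha}\le q^{-\alpha}$. By (A.5), the rows of (A.4) indexed by $H'$ remain valid when $y$ is replaced by $P_{H'}y$, up to an error of norm $Cq^{-\alpha/2}\gamma^{1/2}$.

If $M'\ne\emptyset$, these equations, (E2) and (A.3) give
$$\gamma\{(C_0-1)^2|M'|+c|F'|\}\le\|h_{H'}\|^2\le C\gamma(|M'|+\alpha|F'|).$$
Fix $\alpha$ so that $C\alpha\le c$. Then fix $C_0$ so that $(C_0-1)^2>C$ and Step 5 applies. With these choices the last display is impossible.

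Hence $M'=\emptyset$ for every component, so $M=\emptyset$, $r=0$ and $s=t$. For any component $F'$,
$$\|h_{F'}-\tilde\Omega_{F'F'}^{-1}\xi_{F'}\|\le Cq^{-\alpha/2}\gamma^{1/2}.$$
The matrix $\tilde\Omega_{FF}$ is within $q^{-\alpha}$ of its block diagonal part for the partition $(F',F\setminus F')$. Thus $|\sigma_{j\cdot s}-\sigma_{j\cdot T\cup F'}|\le Cq^{-\alpha}$ for $j\in F'$. Since $q^{-\alpha/2}=o(\eta)$, (A.3) yields
$$|z_{j\cdot T\cup F'}|\ge(1-3\eta)\gamma^{1/2}\qquad(j\in F').$$
This contradicts (E1) if $|F'|=1$, and (E3) otherwise.

*Step 7: conclusion.* No model $s\ne T$ is stalled. By Lemma 1, each such model has a neighbor at which $\mathrm{GIC}_L$ is smaller by at least $c\eta\gamma$. A global minimum exists, so $T$ is the only local minimum. By (E5), the range of $\mathrm{GIC}_L$ is at most $C(n+p\gamma)$. The best-move search therefore stops within $C(n+p\gamma)/(\eta\gamma)=O(n\log p)$ steps. □

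**Proof of Theorem 3.** Write $\gamma=\gamma_n$. Here $w_{j\cdot s}=z_{j\cdot s}$ and $\rho=0$.

(a) We have $\Lambda\ell=o(\log p)$. By Theorem 1 with $B=s$, with probability tending to one every nonempty model contains some $j$ with $z_{j\cdot s}^2<\gamma$. By Lemma 1, deleting it lowers GIC.

(b) When $W=\Omega$, the difference $\mathrm{GIC}(\emptyset)-\mathrm{GIC}(s)$ is distributed as $\chi_{|s|}^2-\gamma|s|$. The probability that it is nonnegative for some nonempty $s$ is at most $\sum_{k\ge1}p^k(\gamma e^{1-\gamma})^{k/2}\to0$. So $T$ is the global minimum with probability tending to one.

Put $k=\lceil\gamma^2\rceil$, $\delta^2=2/(7\gamma-1)$ and $\Pi=I_k-\mathbf 1\mathbf 1^\top/k$. Index $2k$ of the covariates by pairs $(i,a)$ with $i\le k$ and $a\in\{1,2\}$, and set
$$\Omega_{(i,a),(i',a')}=\Pi_{ii'}+\delta^2\,1\{(i,a)=(i',a')\}.$$
Let the remaining covariates form a separate identity block. The eigenvalues of $\Omega$ are $\delta^2$, $1$ and $2+\delta^2$, so $\mathrm{cond}(\Omega)=7\gamma$. For $n\ge p$ this matrix is realized by a design with independent standard normal errors. We may write $Z_{(i,a)}=(\Pi\chi)_i+\delta\psi_{ia}$, where all the $\chi_i$ and $\psi_{ia}$ are independent standard normal variables.

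Let $\psi_i^+$ and $\psi_i^-$ be the larger and smaller of $\psi_{i1}$ and $\psi_{i2}$. Let $s$ contain, from each pair, the covariate that attains $\psi_i^+$. Then $\Omega_{ss}=\Pi+\delta^2I$, and
$$v:=\Omega_{ss}^{-1}Z_s=\frac{\Pi(\chi+\delta\psi^+)}{1+\delta^2}+\frac{\bar\psi^+}{\delta}\mathbf 1,\qquad\sigma_{i\cdot s}^2\le1+\frac1{k\delta^2}=1+o(1).$$
The average $\bar\psi^+$ tends to $\pi^{-1/2}$ in probability. The largest of the $|\chi_i|$ and $|\psi_{ia}|$ is $O_p\{(\log k)^{1/2}\}=o_p(\gamma^{1/2})$. Hence
$$\min_iz_{i\cdot s}^2\ge\{7/(2\pi)-o_p(1)\}\gamma .$$
Since $7>2\pi$, every deletion increases GIC with probability tending to one.

Now let $j$ be the omitted member of pair $i$. Its residual score is $Z_j-\Omega_{js}v=\delta(\psi_i^--\psi_i^++\delta v_i)$, and its Schur complement is $2\delta^2-\delta^4\sigma_{i\cdot s}^2\ge\delta^2$. Thus $|z_{j\cdot s+j}|=o_p(\gamma^{1/2})$ uniformly in $i$. For $j$ in the identity block, $z_{j\cdot s+j}=Z_j$, and all these $Z_j^2$ are below $\gamma$ with probability tending to one. Every addition then increases GIC too, so $s$ is a strict local minimum. □
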